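\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Dimension-Free Rates for Fixed-Point Iterations of Generalized Averaged Nonexpansive Operators in the $\ell_1$ and $\ell_\infty$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Xu proved that the distance between consecutive iterates of a generalized averaged nonexpansive (GAN) operator with exponent $\gamma$ decays at the rate $k^{-1/\gamma}$ in every norm. We determine how far this can be improved in the $\ell_1$ and $\ell_\infty$ norms. For every $\gamma>1$, and for operators that are defined on the whole space and have a fixed point, the worst-case rate over all dimensions is exactly $k^{-(\gamma+1)/(2\gamma)}$. This is faster than both $k^{-1/\gamma}$ and the rate $k^{-1/2}$ of averaged operators. The upper bound holds for nonlinear operators on every real $L^1$ space and every real space of continuous functions on a compact set. The lower bound is attained by matrices whose order grows with $k$, by gradient descent on strongly convex quadratics, and by a single linear operator on the sequence space $\ell_1$. For large $k$ the two bounds agree up to an absolute factor. We also obtain the sharp dimension-free exponent under H\"older regularity, and a sharp $\ell_1$ rate for the forward-backward algorithm under a diagonal dominance condition.
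\end{abstract}

\section{Introduction}

This paper concerns the speed of the fixed-point iteration $x^{k+1}=Tx^k$ when distances are measured in the $\ell_1$ or the $\ell_\infty$ norm. Following Lin and Xu \cite{LX}, we call an operator $T$ on a normed space $X$ \emph{$\mu$-generalized averaged nonexpansive ($\mu$-GAN) with exponent $\gamma$} if
\begin{equation}\label{gan}
\|Tx-Ty\|^\gamma+\mu\|(I-T)x-(I-T)y\|^\gamma\le\|x-y\|^\gamma\quad\text{for all }x,y\in X .
\end{equation}
For an inner product norm and $\gamma=2$ these are the averaged operators. Lin and Xu allow any norm on $\bR^n$. They show that the \emph{local convergence rate}, that is, the rate of $\|x^{k+1}-x^k\|$, is $o(k^{-1/\gamma})$ \cite[Theorem 4.1]{LX}. Their proof gives the dimension-free estimate
\begin{equation}\label{old}
\|x^{k+1}-x^k\|\le(\mu k)^{-1/\gamma}\,d(x^0,\Fix(T)).
\end{equation}
They then apply the theory in the $\ell_1$ norm, where the forward-backward operator of a separable problem has exponent $1$ \cite[Theorem 6.7]{LX}.

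Much is known about the neighbouring class of averaged operators, the proper convex combinations of the identity and a nonexpansive operator. In Hilbert space their local rate is $o(k^{-1/2})$, and the exponent is optimal \cite{DY,GY}. Baillon and Bruck \cite{BB} proved the rate $O(k^{-1/2})$ in every normed space, and Cominetti, Soto and Vaisman \cite{CSV} extended it to variable parameters. That exponent cannot be improved in $\ell_1$ \cite{CSV} or in $\ell_\infty$ \cite{BC}. For averaged operators, therefore, the three classical norms have the same dimension-free exponent. For linear operators, other exponents can be derived from the growth of the resolvent \cite{Nev,Sei}, but this tool is not available for nonlinear ones. We know of no earlier improvement of the exponent in \eqref{old} for the $\ell_1$ or $\ell_\infty$ norm.

Two questions arise. Is the exponent $1/\gamma$ also the right one for all three norms? If it is not, what limits the improvement, and does the limit already show in optimization algorithms? To state the answer, fix $\gamma>1$ and $\mu>0$. Let $R_p(k)$ be the supremum of
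\[
\frac{\|x^{k+1}-x^k\|_p}{d(x^0,\Fix(T))}
\]
over all $n$, all $T:\bR^n\to\bR^n$ that have a fixed point and satisfy \eqref{gan} for $\|\cdot\|_p$, and all $x^0\notin\Fix(T)$. A plane rotation shows that $R_2(k)$ has the order $k^{-1/\gamma}$. We prove that, for $p\in\{1,\infty\}$ and all $k$ beyond a threshold depending only on $\gamma$ and $\mu$,
\begin{equation}\label{main}
\frac1{14}\,\mu^{-\frac1{2\gamma}}k^{-\frac{\gamma+1}{2\gamma}}\ \le\ R_p(k)\ \le\ 25600\,\mu^{-\frac1{2\gamma}}k^{-\frac{\gamma+1}{2\gamma}} .
\end{equation}
For $\gamma=2$ the rate is thus $k^{-3/4}$ in place of $k^{-1/2}$. As $\gamma\to\infty$ the exponent in \eqref{old} tends to $0$, whereas the true exponent stays above $1/2$. We have not tried to optimize the constants. The lower bound uses dimensions that grow with $k$, so \eqref{main} does not describe the asymptotic rate of one operator in a fixed finite dimension.

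The lower bound comes from a damped version of the averaged shift used in \cite{CSV}. The main work is to show that no nonlinear operator is slower. As in \cite{BB}, we compare iterates at many time lags. Their argument rests on writing $T$ as an average with a fixed parameter, and we replace it by a geometric one. We cut a single step of the orbit of a power of $T$ into consecutive pieces, one for each later iterate. Any bending of the orbit is charged to these pieces, and \eqref{gan} bounds the total charge. The cut points need not lie in the linear span of the orbit. This is unavoidable, because the upper bound is false for operators defined only on a subspace (Remark~\ref{rem:euclid}).

The paper has seven sections. Section~2 derives consequences of \eqref{gan} along geodesic chains. Section~3 contains the geometric argument. Section~4 proves \eqref{main}, and Section~5 treats the global rate under H\"older regularity. Section~6 applies the results to the forward-backward algorithm, and Section~7 concludes.

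\section{Generalized averaged nonexpansive operators on geodesic chains}

In this section we record three consequences of \eqref{gan} that hold in any real Banach space $X$. Throughout the paper $\gamma>1$ and $\mu>0$ are fixed, ``$\mu$-GAN'' means $\mu$-GAN with exponent $\gamma$, and
\[
\alpha:=\frac{\gamma+1}{2\gamma}\in\Big(\frac12,1\Big),\qquad b_k:=\mu^{-\frac1{2\gamma}}k^{-\alpha}=\big(k(\mu k)^{1/\gamma}\big)^{-1/2}.
\]
If $T$ is nonexpansive and has a fixed point, we write $x^k:=T^kx^0$ for its Picard sequence and put
\[
r_k:=\|x^{k+1}-x^k\|,\qquad d_k:=d(x^k,\Fix(T)).
\]
Both sequences are nonincreasing. Since the distance to each fixed point is also nonincreasing,
\begin{equation}\label{diam}
\|x^i-x^j\|\le 2d_k\quad\text{for all }i,j\ge k .
\end{equation}
For a nonexpansive $U:X\to X$ we define
\[
\Delta_U(x,y):=\|x-y\|-\|Ux-Uy\|,\qquad E_U(x,y):=\|(x-y)-(Ux-Uy)\| .
\]
The first quantity is the distance lost under $U$. The second measures how far $U$ is from translating the pair.

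We begin with compositions. The case of two factors is \cite[Proposition 3.12]{LX}.

\begin{lemma}\label{lem:comp}
A composition $U$ of $\tau$ operators, each $\mu$-GAN, is $\mu\tau^{1-\gamma}$-GAN.
\end{lemma}

\begin{proof}
Let $w_i$ be the difference of the images of $x$ and $y$ after $i$ factors. By \eqref{gan}, $\mu\|w_i-w_{i+1}\|^\gamma\le\|w_i\|^\gamma-\|w_{i+1}\|^\gamma$. The triangle and H\"older inequalities give
\[
\mu\|w_0-w_\tau\|^\gamma\le\tau^{\gamma-1}\sum_{i=0}^{\tau-1}\mu\|w_i-w_{i+1}\|^\gamma\le\tau^{\gamma-1}\big(\|w_0\|^\gamma-\|w_\tau\|^\gamma\big).\qedhere
\]
\end{proof}

\begin{definition}
A finite sequence $(z_1,\dots,z_N)$ is a \emph{geodesic chain} from $z_1$ to $z_N$ if $\sum_{l<N}\|z_l-z_{l+1}\|=\|z_1-z_N\|$. We write $z\in[x,y]$ if $(x,z,y)$ is a geodesic chain. We let $V_U(x,y)$ be the supremum of $\sum_{l<N}E_U(z_l,z_{l+1})$ over all geodesic chains from $x$ to $y$.
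\end{definition}

By the triangle inequality, every subsequence of a geodesic chain is a geodesic chain. The next lemma shows that the loss of distance between two points controls $U$ on every geodesic chain that joins them.

\begin{lemma}\label{lem:var}
Let $T$ be $\mu$-GAN, let $U=T^i$ with $1\le i\le\tau$, and put $\Lambda:=(\gamma\tau^{\gamma-1}/\mu)^{1/\gamma}$. Then
\[
E_U(x,y)\le V_U(x,y)\le\Lambda\,\|x-y\|^{1-1/\gamma}\,\Delta_U(x,y)^{1/\gamma}\quad\text{for all }x,y\in X .
\]
\end{lemma}

\begin{proof}
The first inequality follows by taking the chain $(x,y)$. Lemma~\ref{lem:comp} and the inequality $a^\gamma-b^\gamma\le\gamma a^{\gamma-1}(a-b)$, for $a\ge b\ge0$, show that
\[
E_U(z,z')\le\Lambda\|z-z'\|^{1-1/\gamma}\Delta_U(z,z')^{1/\gamma}\quad\text{for all }z,z'\in X .
\]
For a geodesic chain from $x$ to $y$ we have
\[
\sum_l\Delta_U(z_l,z_{l+1})=\|x-y\|-\sum_l\|Uz_l-Uz_{l+1}\|\le\Delta_U(x,y).
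\]
Summing the first estimate over the chain and applying H\"older's inequality completes the proof.
\end{proof}

In the $\ell_1$ norm, \eqref{gan} can be checked one coordinate at a time. We denote the coordinate vectors by $e_j$.

\begin{lemma}\label{lem:col}
Let $T$ be a continuously differentiable operator on $\bR^n$, or a bounded linear operator on $\ell_1$. Suppose that its derivative $J$ at every point satisfies $\|Je_j\|_1^\gamma+\mu\|e_j-Je_j\|_1^\gamma\le1$ for all $j$. Then $T$ is $\mu$-GAN with respect to $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
The function $F(u,v):=(\|u\|_1^\gamma+\mu\|v\|_1^\gamma)^{1/\gamma}$ is a norm on pairs. Expanding $w$ in the vectors $e_j$ gives $F(Jw,w-Jw)\le\|w\|_1$. Take $w=x-y$ and integrate along the segment from $y$ to $x$.
\end{proof}

\section{Straightness of Picard sequences}

We show in this section that an orbit moves away from its starting point at a steady speed for as long as the total loss of distance is small. We call $X$ an \emph{$L^1$ space} if it is the real space $L^1(m)$ of some measure $m$. We call it a \emph{$C(S)$ space} if it is the space of real continuous functions on a compact Hausdorff space $S$, with the maximum norm. The first class contains $(\bR^n,\|\cdot\|_1)$ and $\ell_1$. The second contains $(\bR^n,\|\cdot\|_\infty)$ and, up to isometry, $\ell_\infty$.

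Fix a nonexpansive operator $U:X\to X$ and a point $y_0$, and put
\[
y_l:=U^ly_0,\qquad s:=\|y_1-y_0\|,\qquad D_l:=\|y_{l+1}-y_1\|,\qquad \delta_l:=\Delta_U(y_0,y_l).
\]
Thus $D_0=0$, $\delta_l\ge0$ and $\|y_l-y_0\|=D_l+\delta_l$. The result of the section is the following.

\begin{proposition}\label{prop:straight}
Let $X$ be an $L^1$ space or a $C(S)$ space, and let $H\ge1$ be an integer. If
\begin{equation}\label{small}
V_U(y_1,y_0)+\sum_{l=1}^H\delta_l\le\frac s2,
\end{equation}
then $\|y_{H+1}-y_1\|\ge Hs/2$.
\end{proposition}

The term $V_U(y_1,y_0)$ appears only once in \eqref{small}, however large $H$ is. We achieve this by dividing the step from $y_1$ to $y_0$ as follows.

\begin{definition}
A \emph{ladder of height $N$} is a sequence $z_1,\dots,z_N$ with $z_1=y_1$ and these properties.
\begin{itemize}
\item[(L1)] $(z_1,\dots,z_N,y_0)$ is a geodesic chain.
\item[(L2)] $z_l\in[y_0,y_l]$ for $1\le l\le N$.
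\item[(L3)] For $1\le l<N$ there is a linear functional $\phi_l$ of norm at most $1$ such that
\[
\phi_l(y_{l+1}-y_1)=D_l\quad\text{and}\quad\phi_l(z_l-z_{l+1})=-\|z_l-z_{l+1}\| .
\]
\end{itemize}
\end{definition}

The piece $z_l-z_{l+1}$ points forward along a geodesic from $y_0$ to $y_l$, but backward with respect to the image pair $y_1,y_{l+1}$. So either $U$ changes this piece substantially, or it shortens the pair $y_0,y_l$. The next lemma makes this precise.

\begin{lemma}\label{lem:ladder}
If a ladder of height $N$ exists, then
\[
D_N-D_{N-1}\ge s-V_U(y_1,y_0)-\sum_{l=1}^N\delta_l .
\]
\end{lemma}

\begin{proof}
Let $1\le l<N$ and $p_l:=z_l-z_{l+1}$. By (L1) and (L2),
\[
\|y_l-y_0\|=\|y_l-z_l\|+\|p_l\|+\|z_{l+1}-y_0\| .
\]
Since $Uy_l=y_{l+1}$, $Uy_0=y_1$ and $U$ is nonexpansive,
\begin{align*}
\phi_l(Uz_l-Uz_{l+1})&=\phi_l(y_{l+1}-y_1)-\phi_l(Uy_l-Uz_l)-\phi_l(Uz_{l+1}-Uy_0)\\
&\ge D_l-\|y_l-z_l\|-\|z_{l+1}-y_0\|=\|p_l\|-\delta_l .
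\end{align*}
Together with $\phi_l(p_l)=-\|p_l\|$, this gives
\[
E_U(z_l,z_{l+1})\ge\phi_l(Uz_l-Uz_{l+1}-p_l)\ge2\|p_l\|-\delta_l .
\]
We sum over $l<N$ and use (L1) to obtain
\begin{equation}\label{lost}
2\|y_1-z_N\|\le V_U(y_1,y_0)+\sum_{l=1}^{N-1}\delta_l .
\end{equation}
On the other hand, (L2) and (L1) yield
\[
D_N+\delta_N=\|y_N-y_0\|=\|y_N-z_N\|+s-\|y_1-z_N\|\ge D_{N-1}+s-2\|y_1-z_N\| .
\]
The lemma follows from this inequality and \eqref{lost}.
\end{proof}

It remains to construct ladders. In an $L^1$ space we switch the coordinates of $y_1$ back to those of $y_0$, in the order in which the orbit turns back on them.

\begin{lemma}\label{lem:L1}
In an $L^1$ space, ladders of every height exist.
\end{lemma}

\begin{proof}
Fix measurable representatives of the $y_l$. Put $w:=y_1-y_0$ and
\[
G_l:=\{\omega: w(\omega)\,(y_i(\omega)-y_1(\omega))\ge0\ \text{ for }1\le i\le l\},\qquad z_l:=y_0+w\mathbf 1_{G_l}.
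\]
The set $G_1$ is the whole underlying set, so $z_1=y_1$. The sets $G_l$ decrease, which gives (L1). On $G_l$ we have $z_l=y_1$, and this value lies between those of $y_0$ and $y_l$. Off $G_l$ we have $z_l=y_0$. Hence (L2) holds. Finally, let $\phi_l(x):=\int x\,\sgn(y_{l+1}-y_1)\,dm$. The function $z_l-z_{l+1}$ equals $w$ on $G_l\setminus G_{l+1}$ and vanishes elsewhere. On that set $w\,(y_{l+1}-y_1)<0$, so (L3) holds.
\end{proof}

In a $C(S)$ space we use McShane's formula \cite{McS}, which underlies the classical intersection property of balls in these spaces \cite{AP}. The construction needs the orbit to be fairly straight up to the previous step.

\begin{lemma}\label{lem:CS}
Let $X$ be a $C(S)$ space. If $D_l-D_{l-1}\ge s/2$ for $1\le l<N$, then a ladder of height $N$ exists.
\end{lemma}

\begin{proof}
For $0\le l\le N$ and $\lambda\in[0,s]$ define
\[
\rho_l(\lambda):=\max\big\{\|y_l-y_0\|-\lambda,\ \|y_l-y_1\|-(s-\lambda)\big\}.
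\]
Each $\rho_l$ is $1$-Lipschitz. It is nonnegative, because the two entries have a nonnegative sum. Also $\rho_0(\lambda)=\lambda$ and $\rho_1(\lambda)=s-\lambda$. We claim that
\begin{equation}\label{compat}
\rho_i(\lambda)+\rho_l(\lambda)\ge\|y_i-y_l\|\quad\text{for }0\le i\le l\le N .
\end{equation}
This is immediate if $i=l$, $i=0$ or $i=1$. Let $2\le i<l\le N$. The hypothesis gives $\|y_i-y_0\|\ge D_i\ge s$ and $D_{l-1}\ge D_{l-i}$. Applying $U^{i-1}$ to $y_{l-i+1}$ and $y_1$ gives $D_{l-i}\ge\|y_l-y_i\|$. Therefore
\[
\rho_i(\lambda)+\rho_l(\lambda)\ge\|y_i-y_0\|+\|y_l-y_1\|-s\ge D_{l-1}\ge\|y_l-y_i\| ,
\]
which proves \eqref{compat}.

Now define $z(\lambda)\in C(S)$ by
\[
z(\lambda)(\omega):=\min_{0\le l\le N}\big(y_l(\omega)+\rho_l(\lambda)\big).
\]
By \eqref{compat},
\begin{equation}\label{balls}
\|z(\lambda)-y_l\|\le\rho_l(\lambda)\quad\text{for }0\le l\le N .
\end{equation}
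In particular $z(0)=y_0$ and $z(s)=y_1$. The map $z$ is $1$-Lipschitz and its end points are at distance $s$. Hence $\|z(\lambda)-z(\lambda')\|=|\lambda-\lambda'|$ for all $\lambda,\lambda'\in[0,s]$.

For $1\le l\le N$ put
\[
\lambda_l:=\tfrac12\big(s+\|y_l-y_0\|-\|y_l-y_1\|\big)\in[0,s],\qquad t_l:=\min_{1\le i\le l}\lambda_i,\qquad z_l:=z(t_l).
\]
The first entry in the definition of $\rho_l(\lambda)$ is the maximum when $\lambda\le\lambda_l$, and the two entries agree at $\lambda=\lambda_l$. We have $t_1=s$ and the $t_l$ are nonincreasing, so $z_1=y_1$ and (L1) holds. Since $t_l\le\lambda_l$, \eqref{balls} gives $\|z_l-y_l\|\le\|y_l-y_0\|-t_l$. As $\|z_l-y_0\|=t_l$, this is (L2).

For (L3), choose any functional $\phi_l$ of norm at most $1$ with $\phi_l(y_{l+1}-y_1)=D_l$. If $t_{l+1}=t_l$, there is nothing more to check. Otherwise $t_{l+1}=\lambda_{l+1}$, and \eqref{balls} gives $\|y_{l+1}-z_{l+1}\|\le D_l-(s-t_{l+1})$. Then
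\begin{align*}
\phi_l(z_{l+1}-z_l)&=D_l-\phi_l(y_{l+1}-z_{l+1})-\phi_l(z_l-y_1)\\
&\ge(s-t_{l+1})-(s-t_l)=\|z_l-z_{l+1}\| .
\end{align*}
Equality must hold, and (L3) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:straight}]
We show by induction that $D_N-D_{N-1}\ge s/2$ for $1\le N\le H$. Suppose that this holds for all smaller indices. By Lemma~\ref{lem:L1} or Lemma~\ref{lem:CS}, a ladder of height $N$ exists. Lemma~\ref{lem:ladder} and \eqref{small} then give the inequality for $N$. Summing over $N$ yields $D_H\ge Hs/2$.
\end{proof}

\section{Local convergence rate analysis}

We now prove the two halves of \eqref{main}. We state both theorems first.

\begin{theorem}\label{thm:upper}
There is an integer $k_1$, depending only on $\gamma>1$ and $\mu$, with the following property. Let $X$ be an $L^1$ space or a $C(S)$ space, and let $T:X\to X$ be $\mu$-GAN and have a fixed point. Then every Picard sequence of $T$ satisfies
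\[
\|x^{k+1}-x^k\|\le25600\,b_k\,d(x^0,\Fix(T))\quad\text{for all }k\ge k_1 .
\]
If the sequence converges in norm, then $\|x^{k+1}-x^k\|=o(k^{-\alpha})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an integer $k_2$, depending only on $\gamma>1$ and $\mu$, such that the following hold for each $k\ge k_2$. Here $\|\cdot\|$ is either the $\ell_1$ norm or the $\ell_\infty$ norm, or the induced matrix norm.
\begin{itemize}
\item[(i)] There is a $\mu$-GAN matrix $T$ of order $O(k^{1-\alpha})$, with $\Fix(T)=\{0\}$, such that
\[
\|T^k(I-T)\|\ge\frac{b_k}{14},\qquad\|T^k\|\ge\frac12,\qquad\|(I-T)^{-1}\|\le\frac{18}{b_k}.
\]
\item[(ii)] There is a symmetric $\mu$-GAN matrix $T$, with $I-T$ positive definite, such that $\|T^k(I-T)\|\ge b_k/42$.
\end{itemize}
\end{theorem}

For the upper bound we apply Proposition~\ref{prop:straight} to $U=T^\tau$. Lemma~\ref{lem:var} allows $\tau$ to be of order $k^{1/\gamma}$, and \eqref{small} then allows $H$ to be of order $(k/\tau)^{1/2}$. The orbit is thus nearly straight for $H\tau\approx k^\alpha$ steps.

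\begin{lemma}\label{lem:dich}
Let $X$ and $T$ be as in Theorem~\ref{thm:upper}. If $144\le(\mu k)^{1/\gamma}\le3k$, then
\[
r_{2k}\le\max\{r_k/4,\ 6400\,b_kd_0\}.
\]
\end{lemma}

\begin{proof}
Put $r:=r_k$. We may assume that $r_{2k}>r/4$, and in particular that $r>0$. Define
\[
\tau:=\Big\lfloor\frac{(\mu k)^{1/\gamma}}{144}\Big\rfloor,\qquad K:=\Big\lfloor\frac k\tau\Big\rfloor,\qquad H:=\big\lfloor\sqrt{K/48}\big\rfloor,\qquad U:=T^\tau .
\]
The hypothesis on $k$ gives $\tau\ge1$, $K\ge48$ and $H\ge1$. Each of the three integers is therefore at least half of the number that was rounded. With $\Lambda$ as in Lemma~\ref{lem:var}, put $\eta:=\Lambda(3/K)^{1/\gamma}$. Since $6\gamma\le6^\gamma$,
\[
\eta^\gamma=\frac{3\gamma\tau^{\gamma-1}}{\mu K}\le\frac{6\gamma\tau^\gamma}{\mu k}\le\Big(\frac6{144}\Big)^\gamma,\quad\text{so that}\quad\eta\le\frac1{24}.
\]

We first choose a good starting time. Let $\delta_l(t):=\Delta_U(x^t,x^{t+l\tau})$, and let $t$ run through the $K$ values $k,k+\tau,\dots,k+(K-1)\tau$. The sum of $\delta_l(t)$ over these $t$ telescopes and is at most $\|x^{k+l\tau}-x^k\|\le l\tau r$. The sum of $r_t-r_{t+\tau}$ is at most $r$. Hence the numbers
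\[
\frac{r_t-r_{t+\tau}}{r}+\frac{\delta_1(t)}{\tau r}+\frac1{H^2\tau r}\sum_{l=1}^H\delta_l(t)
\]
add up to at most $3$. All their terms are nonnegative, so some $t\in[k,2k]$ satisfies
\begin{equation}\label{good}
r_t-r_{t+\tau}\le\frac{3r}K,\qquad\delta_1(t)\le\frac{3\tau r}K,\qquad\sum_{l=1}^H\delta_l(t)\le\frac{3H^2\tau r}{K}\le\frac{\tau r}{16}.
\end{equation}
We use the notation of Section~3 with $y_0:=x^t$, so that $y_l=x^{t+l\tau}$ and $\delta_l=\delta_l(t)$.

We next estimate $s=\|x^{t+\tau}-x^t\|$. Clearly $s\le\tau r$. For $1\le i<\tau$, Lemma~\ref{lem:var} and \eqref{good} give
\[
\|(x^{t+i+1}-x^{t+i})-(x^{t+1}-x^t)\|=E_{T^i}(x^{t+1},x^t)\le\Lambda r_t^{1-1/\gamma}(r_t-r_{t+i})^{1/\gamma}\le\eta r .
\]
Since $r_t\ge r_{2k}>r/4$, summation over $i$ yields
\begin{equation}\label{slow}
s\ge\tau r_t-\tau\eta r\ge\frac5{24}\tau r .
\end{equation}
Lemma~\ref{lem:var} and \eqref{good} also give $V_U(y_1,y_0)\le\Lambda s^{1-1/\gamma}\delta_1^{1/\gamma}\le\eta\tau r$. Therefore
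\[
V_U(y_1,y_0)+\sum_{l=1}^H\delta_l\le\Big(\frac1{24}+\frac1{16}\Big)\tau r=\frac5{48}\tau r\le\frac s2 .
\]
Proposition~\ref{prop:straight} and \eqref{diam} now show that $Hs/2\le2d_0$. By \eqref{slow}, $r\le96d_0/(5H\tau)$. Finally,
\[
H\tau\ge\frac12\sqrt{\frac{k\tau}{96}}\ge\frac12\sqrt{\frac{k(\mu k)^{1/\gamma}}{96\cdot288}}\ge\frac1{333\,b_k}.
\]
Thus $r_{2k}\le r\le6400\,b_kd_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\gamma>1$, the hypothesis of Lemma~\ref{lem:dich} holds for all $k\ge k_0$, where $k_0$ depends only on $\gamma$ and $\mu$. We have $r_{k_0}\le2d_0$ and $b_k\le2b_{2k}$. Induction on $j$ then gives
\[
r_{2^jk_0}\le d_0\max\big\{2\cdot4^{-j},\ 12800\,b_{2^jk_0}\big\}\quad\text{for all }j\ge0 .
\]
For $2^jk_0\le k<2^{j+1}k_0$, monotonicity of $r_k$ yields
\[
r_k\le d_0\max\big\{8(k_0/k)^2,\ 25600\,b_k\big\}.
\]
As $\alpha<2$, the second entry is the larger one for all $k$ beyond some $k_1(\gamma,\mu)$. If the sequence converges, its limit is a fixed point and $d_k\to0$. Applying the estimate with the initial vector $x^{\lfloor k/2\rfloor}$ gives $r_k=o(k^{-\alpha})$.
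\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\varepsilon:=\frac1{4k},\qquad\theta:=\frac13(4\mu k)^{-1/\gamma},\qquad n:=\big\lceil\pi\sqrt{2\theta k}\,\big\rceil,\qquad\xi:=\frac\pi n .
\]
Then $\sqrt{\theta/k}\ge b_k/\sqrt{12}$. As $k\to\infty$ we have $\theta\to0$, $\theta k\to\infty$ and $\xi\sqrt{\theta k}\to1/\sqrt2$. So we may choose $k_2$ such that, for $k\ge k_2$,
\[
\varepsilon\le\theta\le\frac13,\qquad n\le5\sqrt{\theta k},\qquad(1-\varepsilon)\sin\xi\ge\frac1{2\sqrt{\theta k}} .
\]
For a real matrix $P$ with $\|P\|\le1$, define
\begin{equation}\label{example}
T:=(1-\varepsilon)\big((1-\theta)I+\theta P\big).
\end{equation}
We have $\|T\|\le1-\varepsilon$ and $\|I-T\|\le\varepsilon+2\theta\le3\theta$. Since $\mu(3\theta)^\gamma=\varepsilon$, the matrix $T$ is $\mu$-GAN, and $0$ is its only fixed point.

For $\chi\in\{1,1/3\}$ put
\[
\zeta_\chi:=(1-\varepsilon)\big(1-\theta+\theta(\cos\xi+\ii\chi\sin\xi)\big).
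\]
From $\theta\xi^2/2\le\varepsilon$ we get $\operatorname{Re}\zeta_\chi\ge(1-\varepsilon)^2$. Also $|1-\zeta_\chi|\ge\operatorname{Im}\zeta_\chi\ge\frac\chi2\sqrt{\theta/k}$. Hence
\begin{equation}\label{zeta}
|\zeta_\chi|^k\ge1-2k\varepsilon=\frac12,\qquad|\zeta_\chi^k(1-\zeta_\chi)|\ge\frac\chi4\sqrt{\frac\theta k}\ge\frac{\chi b_k}{14}.
\end{equation}
The induced $\ell_1$ and $\ell_\infty$ norms of a real matrix are its largest absolute column sum and row sum. They are therefore the same over the real and the complex numbers.

(i) Let $Px:=(x_2,\dots,x_n,-x_1)$ on $\bR^n$, and note that $n=O(k^{1-\alpha})$. The vector $(e^{\ii\xi j})_{j=1}^n$ is an eigenvector of $P$ with eigenvalue $e^{\ii\xi}$. So $\zeta_1$ is an eigenvalue of $T$, and \eqref{zeta} gives the first two inequalities. For the third, write $I-T=a(I-\sigma P)$, where $a:=\varepsilon+(1-\varepsilon)\theta\ge\theta$ and $0<\sigma<1$. Since $P^n=-I$,
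\[
(I-\sigma P)^{-1}=\frac1{1+\sigma^n}\sum_{j=0}^{n-1}\sigma^jP^j .
\]
Thus $\|(I-T)^{-1}\|\le n/\theta\le5\sqrt{k/\theta}\le18/b_k$.

(ii) Let $P$ be one third of the adjacency matrix of the complete binary tree of depth $2k+2$. It is symmetric, and $\|P\|\le1$ in both norms. The eigenvalues of $I-T$ are at least $\varepsilon$. Let $h(u)$ be the depth of the vertex $u$, and put $x_u:=e^{\ii\xi h(u)}$. A vertex with $1\le h(u)\le2k+1$ has one parent and two children, so
\[
(Px)_u=\big(\tfrac23e^{\ii\xi}+\tfrac13e^{-\ii\xi}\big)x_u=\big(\cos\xi+\tfrac\ii3\sin\xi\big)x_u .
\]
By induction, $(T^jx)_u=\zeta_{1/3}^jx_u$ whenever $j\le h(u)\le2k+2-j$. At a vertex of depth $k+1$ this applies to $j=k$ and to $j=k+1$. Hence \eqref{zeta} gives $\|T^k(I-T)\|_\infty\ge b_k/42$. By symmetry, the $\ell_1$ norm of this matrix is the same.
\end{proof}

Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(i) prove \eqref{main}. On the sequence space $\ell_1$, one operator serves for all $k$, and the little-$o$ statement of Theorem~\ref{thm:upper} cannot be quantified.

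\begin{corollary}\label{cor:single}
There is a linear $\mu$-GAN operator $T$ on $\ell_1$ such that $T^kx\to0$ for every $x$ and
\[
\frac{b_k}{28}\le\|T^k(I-T)\|\le25600\,b_k\quad\text{for all large }k .
\]
For every sequence of positive numbers $\varepsilon_k\to0$, some Picard sequence of $T$ satisfies
\[
\limsup_{k\to\infty}\frac{\|x^{k+1}-x^k\|_1}{\varepsilon_kk^{-\alpha}}=\infty .
\]
\end{corollary}

\begin{proof}
Let $T$ be the direct sum of the matrices of Theorem~\ref{thm:lower}(i) for $k=2^j\ge k_2$. It is $\mu$-GAN by Lemma~\ref{lem:col}. Each block is a strict contraction and $\|T\|\le1$, so $T^kx\to0$ for every $x$. The upper bound is Theorem~\ref{thm:upper}. For large $k$ and $k\le2^j<2k$,
\[
\|T^k(I-T)\|\ge\|T^{2^j}(I-T)\|\ge b_{2^j}/14\ge b_k/28 .
\]
The last assertion follows from the uniform boundedness principle.
\end{proof}

\begin{remark}\label{rem:euclid}
In the Euclidean norm the exponent in \eqref{old} cannot be improved. For $\gamma=2$ this is the familiar rotation example; see \cite{GY}. In general, take $\varepsilon$ and $\theta$ as above, and let $T$ be $1-\varepsilon$ times the rotation of the plane by the angle $\theta$. Then $\|T\|=1-\varepsilon$ and $\|I-T\|\le3\theta$, so $T$ is $\mu$-GAN. For large $k$,
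\[
r_k\ge(1-\varepsilon)^{k+1}(\sin\theta)\,d_0\ge\tfrac1{24}(\mu k)^{-1/\gamma}d_0 .
\]
The functions $\cos$ and $\sin$ span a Euclidean plane in $L^1(0,2\pi)$ and in $C([0,2\pi])$. Theorem~\ref{thm:upper} is therefore false for operators defined only on a subspace. In particular, it cannot be proved by applying \eqref{gan} only to the iterates, the fixed point and their linear combinations.
\end{remark}

\section{Global convergence rate analysis}

We turn to the distance between the iterates and their limit. Following \cite{BLT}, we say that $T$ is \emph{H\"older regular} on a set, with exponent $\kappa\in(0,1)$ and constant $\nu>0$, if
\begin{equation}\label{hr}
d(x,\Fix(T))\le\nu\|x-Tx\|^\kappa
\end{equation}
for all $x$ in that set. For GAN operators, H\"older regularity leads to the global rate $k^{-\kappa/(\gamma(1-\kappa))}$ \cite[Theorem 5.7]{LX}. In our two norms the exponent is larger by the factor $(\gamma+1)/2$.

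\begin{theorem}\label{thm:global}
Let $\kappa\in(0,1)$, $\nu>0$ and $q:=\alpha\kappa/(1-\kappa)$. There are positive constants $C$ and $c$, depending only on $\gamma,\mu,\kappa,\nu$, for which the following hold.
\begin{itemize}
\item[(i)] Let $X$ and $T$ be as in Theorem~\ref{thm:upper}, and suppose that \eqref{hr} holds at every point of a Picard sequence. Then the sequence converges to a fixed point $x^*$, and $\|x^k-x^*\|\le C(k+1)^{-q}$ for all $k\ge0$.
\item[(ii)] For each $k\ge k_2$ and either of the norms $\ell_1$, $\ell_\infty$, there are a $\mu$-GAN matrix $T$ with $\Fix(T)=\{0\}$ and a vector $x^0$, both depending on $k$, such that \eqref{hr} holds on the ball $\|x\|\le\|x^0\|$ and $\|x^k\|\ge ck^{-q}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:upper} and the bound $r_k\le2d_0$, there is $C_0=C_0(\gamma,\mu)$ such that $r_k\le C_0d_0(k+1)^{-\alpha}$ for all $k\ge0$ and all initial vectors. Put $a_k:=(k+1)^qd_k$ and $j:=\lfloor k/2\rfloor$. Both $j+1$ and $k-j+1$ are at least $(k+1)/2$. Restarting at $x^j$ and using \eqref{hr}, we find that
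\[
d_k\le\nu\big(C_0d_j(k-j+1)^{-\alpha}\big)^\kappa\le\nu C_0^\kappa a_j^\kappa\Big(\frac2{k+1}\Big)^{(\alpha+q)\kappa}.
\]
Since $(\alpha+q)\kappa=q$, this says that $a_k\le Ma_j^\kappa$ with $M:=2^q\nu C_0^\kappa$. For $k=0$ we obtain $a_0\le M^{1/(1-\kappa)}$, and induction gives the same bound for every $a_k$. By \eqref{diam} the sequence is Cauchy. Its limit $x^*$ is a fixed point and satisfies $\|x^k-x^*\|\le2d_k$.

(ii) Take $T$ from Theorem~\ref{thm:lower}(i), and put $R:=\nu^{1/(1-\kappa)}(b_k/18)^{\kappa/(1-\kappa)}$. If $\|x\|\le R$, then
\[
\|x\|\le R^{1-\kappa}\|x\|^\kappa\le R^{1-\kappa}(18/b_k)^\kappa\|x-Tx\|^\kappa=\nu\|x-Tx\|^\kappa .
\]
Since $\|T^k\|\ge1/2$, some $x^0$ of norm $R$ satisfies $\|x^k\|\ge R/2$. The number $R/2$ is a constant multiple of $k^{-q}$.
\end{proof}

Table~\ref{tab} compares the estimates.

\begin{table}[ht]
\centering
\caption{Dimension-free rates for GAN operators with exponent $\gamma>1$}\label{tab}
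\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Type of rate & Any norm \cite{LX} & $\ell_1$ and $\ell_\infty$ (sharp)\\
\midrule
Local & $k^{-\frac1\gamma}$ & $k^{-\frac{\gamma+1}{2\gamma}}$\\
Global, H\"older regular with $\kappa\in(0,1)$ & $k^{-\frac1\gamma\cdot\frac\kappa{1-\kappa}}$ & $k^{-\frac{\gamma+1}{2\gamma}\cdot\frac\kappa{1-\kappa}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence rate analysis for optimization}

In this section we consider the minimization of $f+g$ on $\bR^n$ by the forward-backward algorithm
\begin{equation}\label{fb}
x^{k+1}=\prox_{\beta g}\big(x^k-\beta\nabla f(x^k)\big),\qquad\beta>0 .
\end{equation}
Lin and Xu obtain the local rate $o(1/k)$ in the $\ell_1$ norm when $f$ is separable and $g$ is a multiple of $\|\cdot\|_1$. We allow $f$ to couple the coordinates, provided that its Hessian $Q=\nabla^2f(x)$ satisfies, for some $\sigma>0$ and all $x$ and $j$,
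\begin{equation}\label{dom}
\beta Q_{jj}\le1,\qquad Q_{jj}-\sum_{i\ne j}|Q_{ij}|\ge\sigma Q_{jj}^\gamma .
\end{equation}
No lower bound on $Q_{jj}$ is imposed. The margin of diagonal dominance may be much smaller than the diagonal entry when that entry is small.

\begin{theorem}\label{thm:opt}
Let $\gamma>1$ and $\beta,\sigma>0$.
\begin{itemize}
\item[(i)] Let $f$ be convex and twice continuously differentiable, and suppose that \eqref{dom} holds. Let $g(x)=\sum_jg_j(x_j)$ with each $g_j$ proper, convex and lower semicontinuous. If $x^*$ minimizes $f+g$, then \eqref{fb} satisfies
\[
\|x^{k+1}-x^k\|_1\le Ck^{-\frac{\gamma+1}{2\gamma}}\|x^0-x^*\|_1\quad\text{for all }k\ge1,
\]
where $C$ depends only on $\gamma$ and $\sigma\beta^{1-\gamma}$.
\item[(ii)] For every large $k$ there are a dimension $n$, a strongly convex quadratic $f$ satisfying \eqref{dom}, and a vector $x^0\ne x^*$, for which \eqref{fb} with $g=0$ satisfies
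\[
\|x^{k+1}-x^k\|_1\ge\tfrac1{42}(\sigma\beta^{1-\gamma})^{-\frac1{2\gamma}}k^{-\frac{\gamma+1}{2\gamma}}\|x^0-x^*\|_1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The derivative of $I-\beta\nabla f$ is $J=I-\beta Q$. By \eqref{dom},
\[
\|Je_j\|_1\le1-\beta\sigma Q_{jj}^\gamma,\qquad\|e_j-Je_j\|_1\le2\beta Q_{jj}.
\]
Lemma~\ref{lem:col} shows that $I-\beta\nabla f$ is $\mu_1$-GAN in the $\ell_1$ norm, with $\mu_1:=2^{-\gamma}\sigma\beta^{1-\gamma}$. The operator $\prox_{\beta g}$ acts on each coordinate by a nondecreasing nonexpansive function. As in \cite[Lemma 3.8]{LX}, it follows that
\[
\|\prox_{\beta g}x-\prox_{\beta g}y\|_1+E_{\prox_{\beta g}}(x,y)=\|x-y\|_1 .
\]
Hence $\prox_{\beta g}$ is $1$-GAN with exponent $\gamma$. By Lemma~\ref{lem:comp}, the operator in \eqref{fb} is $2^{1-\gamma}\min\{1,\mu_1\}$-GAN. It has the fixed point $x^*$, so Theorem~\ref{thm:upper} and the bound $r_k\le2d_0$ give the estimate.

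(ii) Take $\mu:=\sigma\beta^{1-\gamma}$ and the matrix $T$ constructed for Theorem~\ref{thm:lower}(ii). Put $Q:=(I-T)/\beta$ and $f(x):=\frac12x^\top Qx$. Then $x^*=0$, and \eqref{fb} is the fixed-point iteration of $T$. By \eqref{example}, $\beta Q_{jj}=\varepsilon+(1-\varepsilon)\theta\le3\theta\le1$ and
\[
\beta\Big(Q_{jj}-\sum_{i\ne j}|Q_{ij}|\Big)\ge\varepsilon=\mu(3\theta)^\gamma\ge\mu(\beta Q_{jj})^\gamma=\beta\sigma Q_{jj}^\gamma .
\]
Thus \eqref{dom} holds. It remains to choose a nonzero $x^0$ at which $T^k(I-T)$ attains its $\ell_1$ norm.
\end{proof}

\section{Conclusions}

For GAN operators with exponent $\gamma>1$ defined on the whole space, the dimension-free local rate $k^{-1/\gamma}$ is sharp in the Euclidean norm. In the $\ell_1$ and $\ell_\infty$ norms it improves to $k^{-(\gamma+1)/(2\gamma)}$ and no further. The same exponent determines the dimension-free global rate under H\"older regularity. Up to a constant factor, the worst case is already attained by gradient descent on a quadratic function. We have not determined the exact leading constant, or the rate for norms built from both $\ell_1$ and $\ell_\infty$ sums.

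\begin{thebibliography}{99}

\bibitem{AP} N. Aronszajn and P. Panitchpakdi, \emph{Extension of uniformly continuous transformations and hyperconvex metric spaces}, Pacific J. Math., 6 (1956), pp.~405--439.

\bibitem{BB} J.-B. Baillon and R. E. Bruck, \emph{The rate of asymptotic regularity is $O(1/\sqrt n)$}, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Lecture Notes in Pure and Appl. Math. 178, Dekker, New York, 1996, pp.~51--81.

\bibitem{BLT} J. M. Borwein, G. Li, and M. K. Tam, \emph{Convergence rate analysis for averaged fixed point iterations in common fixed point problems}, SIAM J. Optim., 27 (2017), pp.~1--33.

\bibitem{BC} M. Bravo and R. Cominetti, \emph{Sharp convergence rates for averaged nonexpansive maps}, Israel J. Math., 227 (2018), pp.~163--188.

\bibitem{CSV} R. Cominetti, J. A. Soto, and J. Vaisman, \emph{On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis}, Israel J. Math., 199 (2014), pp.~757--772.

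\bibitem{DY} D. Davis and W. Yin, \emph{Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, Cham, 2016, pp.~115--163.

\bibitem{GY} G. Gu and J. Yang, \emph{Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems}, arXiv:1904.05495, 2019.

\bibitem{LX} Y. Lin and Y. Xu, \emph{Convergence rate analysis for fixed-point iterations of generalized averaged nonexpansive operators}, arXiv:2108.06714, 2021.

\bibitem{McS} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc., 40 (1934), pp.~837--842.

\bibitem{Nev} O. Nevanlinna, \emph{Convergence of Iterations for Linear Equations}, Birkh\"auser, Basel, 1993.

\bibitem{Sei} D. Seifert, \emph{Rates of decay in the classical Katznelson--Tzafriri theorem}, J. Anal. Math., 130 (2016), pp.~329--354.

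\end{thebibliography}

\end{document}
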